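# Sparse approximation bounds for regularized vector field learning via separate concavity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vector field learning; Sparse approximation; Regularization; Reproducing kernel Hilbert space; Concavity

## Abstract

Ma, Zhao, Tian, Bai and Tu bounded the increase in regularized risk when a vector-valued least-squares solution is restricted to $M$ basis functions. Their proof combines the Maurey–Jones–Barron theorem with a chain of continuity estimates. In this paper, we replace both parts by one observation: the risk of a sum of $M$ functions becomes concave in each summand once a multiple of their squared norms is subtracted. The bound then follows by evaluating at a single point. The proof uses no approximation theorem, sampling, recurrence or optimality condition. It removes one hypothesis and the $O(M^{-1/2})$ term from the original statement, and it also applies to the non-convex objective of robust vector field learning.

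## 1. Introduction

Given samples $(x_1,y_1),\dots,(x_N,y_N)$ of a vector field, regularized least-squares (RLS) estimates the field by minimizing a risk $\Phi$ over a reproducing kernel Hilbert space (RKHS). The minimizer $f^o$ has one basis function per sample. For large $N$, one prefers a suboptimal solution $f^s$ with $M\ll N$ basis functions, and needs to know how much accuracy is lost.

The main theoretical result of Ma et al. [1, Proposition 1] answers this question. In notation recalled in Section 2, it states that

$$\Phi(f^s)-\Phi(f^o)\le (Ns_\Gamma^2+\lambda)\left(\frac{\alpha}{M}+2\|f^o\|\sqrt{\frac{\alpha}{M}}\right),\qquad \alpha=(s_\Gamma\|f^o\|_G)^2-\|f^o\|^2, \tag{1}$$

under the hypothesis

$$\|f^s(x_n)+f^o(x_n)-2y_n\|_{\mathcal Y}\le\sup_{x}\|f^s(x)+f^o(x)\|_{\mathcal Y}\quad\text{for all }n. \tag{2}$$

We give a short, self-contained proof of the stronger bound $(Ns_\Gamma^2+\lambda)\alpha/M$, without assuming (2).

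### 1.1. Related work

Bounds of the form (1) are due to Kůrková and Sanguineti [2,3] in the scalar case. Their method, which is also that of [1], first approximates $f^o$ in norm by the Maurey–Jones–Barron theorem [4–6], and then estimates the resulting change in $\Phi$.

The faster rate $O(1/M)$ for smooth losses is known, and we do not claim it as new. One route to it is greedy selection, studied by Zhang [7,8] and closely related to the Frank–Wolfe algorithm [9]. Another is Maurey's sampling argument [4], applied to risk minimization by Shalev-Shwartz, Srebro and Zhang [10]. Sampling is the shortest earlier route to (1) that we know of. It remains the usual proof of the approximate Carathéodory theorem; see [11] for a recent account.

Our proof borrows two classical ideas from 0–1 programming. A multilinear function on a cube has a minimum at a vertex [12], and a quadratic penalty can make an objective concave [13]. Our auxiliary function can also be viewed as a pessimistic estimator, in Raghavan's sense [14], for Maurey's sampling. We are not aware of an earlier proof of (1), or of the Maurey–Jones–Barron theorem, in this form.

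Our contributions are (i) a one-step proof of a strengthened form of (1), and (ii) its extension to the robust objective of [1].

Section 2 fixes the setting and gives the proof. Section 3 treats the robust objective, and Section 4 concludes. Appendix A shows that (1) requires well-chosen basis functions.

## 2. Sparse approximation

We first recall the function space, the risk and the sparse solutions, and then prove the bound.

### 2.1. Vector-valued reproducing kernel Hilbert spaces

Let $\mathcal X$ be a set and $\mathcal Y=\mathbb R^D$. Let $\mathcal H$ be a real Hilbert space of functions $\mathcal X\to\mathcal Y$, with norm $\|\cdot\|$, whose evaluation maps $ev_x:f\mapsto f(x)$ are bounded. Its kernel is $\Gamma(x,x')=ev_x\,ev_{x'}^*$. As in [1], assume that $s_\Gamma=\sup_x\|\Gamma(x,x)\|_{\rm op}^{1/2}$ is finite. Since $\|ev_x\|_{\rm op}^2=\|\Gamma(x,x)\|_{\rm op}$ and $\Gamma(\cdot,x)c=ev_x^*c$, we have

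$$\|f(x)\|_{\mathcal Y}\le s_\Gamma\|f\|,\qquad \|\Gamma(\cdot,x)c\|\le s_\Gamma\|c\|_{\mathcal Y}. \tag{3}$$

### 2.2. Vector-valued Tikhonov regularization

The optimal solution $f^o$ minimizes

$$\Phi(f)=\sum_{n=1}^N p_n\|y_n-f(x_n)\|_{\mathcal Y}^2+\lambda\|f\|^2,\qquad\lambda>0.$$

The weights equal $1$ in the proof in [1] and are probabilities in its application, so we take $0\le p_n\le1$. For arbitrary nonnegative weights, replace the factor $N$ in the bounds by $\sum_n p_n$. By (3), the quadratic part of $\Phi$ satisfies

$$Q(f):=\sum_{n=1}^N p_n\|f(x_n)\|_{\mathcal Y}^2+\lambda\|f\|^2\le L\|f\|^2,\qquad L:=Ns_\Gamma^2+\lambda. \tag{4}$$

### 2.3. Sparse solutions

Let $G\subset\mathcal H$ be any nonempty set of functions of norm at most $s_\Gamma$. Write $\operatorname{span}_MG$ for the set of linear combinations of at most $M$ of its elements. The *$G$-variation* of $f$ is

$$\|f\|_G=\inf\{c>0: f/c\in\operatorname{cl\,conv}(G\cup-G)\}.$$

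This hull is closed and bounded, so $f\in\|f\|_G\cdot\operatorname{cl\,conv}(G\cup-G)$ whenever $\|f\|_G<\infty$. In particular, $\|f\|\le s_\Gamma\|f\|_G$.

In [1], $G$ is a bounded set said to correspond to the span of the basis functions at the training inputs. The natural choice is

$$G_N=\{\Gamma(\cdot,x_n)c:\ 1\le n\le N,\ \|c\|_{\mathcal Y}\le1\}.$$

Our setting covers this choice, as well as the variants in which $c$ is a coordinate vector or the centers range over all of $\mathcal X$.

The Maurey–Jones–Barron theorem used in [1] concerns the best choice of $M$ elements of $G$, and (1) has to be read in the same way. It is false for arbitrary centers (Appendix A). Thus $f^s$ is a best element of $\operatorname{span}_MG$, either in risk or in distance to $f^o$. Proposition 1 covers the first meaning and Remark 2 the second.

### 2.4. Bounds of the sparse approximation

**Proposition 1.** *Let $f\in\mathcal H$ satisfy $\|f\|_G<\infty$, and put $\alpha=(s_\Gamma\|f\|_G)^2-\|f\|^2$. For every $M\ge1$,*

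$$\inf_{\operatorname{span}_MG}\Phi\ \le\ \Phi(f)+(Ns_\Gamma^2+\lambda)\frac{\alpha}{M}. \tag{5}$$

*Taking $f=f^o$ gives (1), without its square-root term and without hypothesis (2).*

**Proof.** Let $A=\frac{\|f\|_G}{M}(G\cup-G)$, so that $f/M\in\operatorname{cl\,conv}A$. Define

$$\Psi(g_1,\dots,g_M)=\Phi(g_1+\dots+g_M)-L\sum_{m=1}^M\|g_m\|^2 .$$

As a function of any one $g_m$, this is an affine function plus the quadratic form $Q(g_m)-L\|g_m\|^2$, which is nonpositive by (4). Hence the continuous function $\Psi$ is concave in each variable.

A lower bound for a continuous concave function on $A$ also holds on $\operatorname{cl\,conv}A$, because its superlevel sets are closed and convex. Applying this to each variable in turn gives the second inequality in

$$\inf_{g_1,\dots,g_M\in A}\Phi(g_1+\dots+g_M)-\frac{L(s_\Gamma\|f\|_G)^2}{M}\ \le\ \inf_{A^M}\Psi\ \le\ \Psi\Big(\frac fM,\dots,\frac fM\Big)=\Phi(f)-\frac{L\|f\|^2}{M}. \tag{6}$$

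The first inequality holds because every element of $A$ has norm at most $s_\Gamma\|f\|_G/M$. Since $g_1+\dots+g_M\in\operatorname{span}_MG$, this proves (5). □

Consequently, any $M\ge L\alpha/\epsilon$ suffices for accuracy $\epsilon$. The corresponding estimate in [1, Eq. (24)] is of order $\epsilon^{-2}$.

**Remark 1 (Attainment).** If $G$ is compact, as $G_N$ is, the first infimum in (6) is attained. For $G=G_N$ this gives at most $M$ training inputs. The sparse RLS solution with these centers [1, Eq. (16)] optimizes the coefficients, so its excess risk is at most $L\alpha/M$. For general $G$, if $\alpha>0$, the square-root term in (1) is positive, so (5) again yields an actual function satisfying (1).

**Remark 2 (Approximation in norm).** The proof is unchanged if $\Phi$ is replaced by $\|\cdot-f\|^2$, $Q$ by $\|\cdot\|^2$ and $L$ by $1$. It then gives $\operatorname{dist}(f,\operatorname{span}_MG)^2\le\alpha/M$, which is the Maurey–Jones–Barron theorem itself. So a nearest point $f^s\in\operatorname{span}_MG$ to $f^o$ satisfies $\|f^s-f^o\|^2\le\alpha/M$. This is the property of $f^s$ used in [1]. Every function with this property obeys the stronger bound too, because the linear term of $\Phi$ vanishes at its minimizer:

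$$\Phi(f^s)-\Phi(f^o)=Q(f^s-f^o)\le L\alpha/M .$$

*Relation to earlier proofs.* Table 1 lists what each argument needs beyond the elementary estimates (3) and (4).

**Table 1.** Comparison of proofs.

| Argument | Steps | Rate |
|---|---|---|
| Continuity [1–3] | Prove or cite Maurey–Jones–Barron; estimate the changes in the data term and in the regularizer | $M^{-1/2}$ |
| Greedy [8,9] | Choose an element and a step size; prove a one-step inequality; solve a recurrence | $M^{-1}$ |
| Sampling [4,10] | Approximate $f^o$ by a finite convex combination; draw $M$ independent elements; compute the variance and the expected risk; select an outcome; pass to the limit | $M^{-1}$ |
| This paper | Observe that $\Psi$ is separately concave; evaluate it at one point | $M^{-1}$ |

The saving over sampling is that $f^o$ is never written as a mixture, and nothing is constructed or averaged. The closure and the convex hull are handled together, and the two terms of $\alpha$ are read off from the two ends of (6).

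## 3. Sparse approximation for robust vector field learning

Ma et al. leave other loss functions for future work. The proof above uses only the continuity and separate concavity of $\Psi$, so the loss need be neither quadratic nor convex.

**Proposition 2.** *Let $\kappa\ge0$, and let $V_1,\dots,V_N:\mathcal Y\to\mathbb R$ be continuous, with each $V_n(u)-\kappa\|u\|_{\mathcal Y}^2$ concave. Put $\Phi_V(h)=\sum_nV_n(h(x_n))+\lambda\|h\|^2$. For $f$, $\alpha$ and $M$ as in Proposition 1,*

$$\inf_{\operatorname{span}_MG}\Phi_V\le\Phi_V(f)+(\kappa Ns_\Gamma^2+\lambda)\frac{\alpha}{M}.$$

**Proof.** Now let $L=\kappa Ns_\Gamma^2+\lambda$. By the hypothesis and (3), every bracket in

$$C(h):=\Phi_V(h)-L\|h\|^2=\sum_n\Big[V_n(h(x_n))-\kappa\|h(x_n)\|_{\mathcal Y}^2\Big]+\kappa\sum_n\Big[\|h(x_n)\|_{\mathcal Y}^2-s_\Gamma^2\|h\|^2\Big]$$

is continuous and concave. The function $\Psi$ formed from $\Phi_V$ equals $C(g_1+\dots+g_M)+L\sum_{i\ne j}\langle g_i,g_j\rangle$. It is therefore continuous and concave in each variable, and (6) holds for $\Phi_V$. □

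Consider the Gaussian–uniform mixture model of [1, Eq. (25)], with the variance $\sigma^2$ and the inlier proportion $\gamma\in(0,1)$ fixed. Up to a constant, its negative log posterior is

$$E(h)=-\sum_{n=1}^N\ln\Big(b_1e^{-\|y_n-h(x_n)\|_{\mathcal Y}^2/2\sigma^2}+b_2\Big)+\frac\lambda2\|h\|^2,\qquad b_1,b_2>0.$$

With $t=\|y_n-u\|_{\mathcal Y}^2/2\sigma^2$, the $n$-th loss is $V_n(u)=t-\ln(b_1+b_2e^t)$. The function $\ln(b_1+b_2e^t)$ is convex and increasing in $t$, hence convex in $u$. Moreover, $t-\|u\|_{\mathcal Y}^2/2\sigma^2$ is affine in $u$. Proposition 2 thus applies with $\kappa=1/(2\sigma^2)$ and with $\lambda/2$ in place of $\lambda$, and gives

$$\inf_{\operatorname{span}_MG}E\le E(f)+\Big(\frac{Ns_\Gamma^2}{\sigma^2}+\lambda\Big)\frac{\alpha}{2M}.$$

This bound concerns the robust objective itself, whereas (1) concerns one least-squares step of the EM algorithm that optimizes it.

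## 4. Conclusion

The sparse approximation bound of [1] follows from the separate concavity of one auxiliary function. The same observation sharpens the bound, proves the Maurey–Jones–Barron theorem and covers the robust mixture loss. Like the original, the bound concerns well-chosen centers. It is not a guarantee for the uniformly sampled centers used in the experiments of [1].

## Appendix A. The centers cannot be arbitrary

Take $\mathcal X=\{x_1,x_2\}$, $N=2$, $D=M=1$, $p_1=p_2=1$ and $G=G_N$, with Gram matrix, regularization parameter and outputs

$$K=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad\lambda=\frac14,\qquad (y_1,y_2)=\Big(\frac54,\frac12\Big).$$

Since $(K+\lambda I)(1,0)^{\rm T}=(y_1,y_2)^{\rm T}$, we have $f^o=\Gamma(\cdot,x_1)$. Hence $s_\Gamma=\|f^o\|=\|f^o\|_G=1$ and $\alpha=0$, so the right side of (1) is zero.

The best solution with center $x_2$ is $f^s=\frac34\Gamma(\cdot,x_2)$. It satisfies (2), whose left sides are $9/8$ and $1/4$ and whose right side is $11/8$. However,

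$$\Phi(f^s)-\Phi(f^o)=\frac{31}{32}-\frac{5}{16}=\frac{21}{32}>0 .$$

So (1) fails for arbitrary centers, even under (2). It also fails in expectation for a uniformly random center.

## References

[1] J. Ma, J. Zhao, J. Tian, X. Bai, Z. Tu, Regularized vector field learning with sparse approximation for mismatch removal, Pattern Recognition 46 (2013) 3519–3532.

[2] V. Kůrková, M. Sanguineti, Learning with generalization capability by kernel methods of bounded complexity, Journal of Complexity 21 (2005) 350–367.

[3] V. Kůrková, M. Sanguineti, Approximate minimization of the regularized expected error over kernel models, Mathematics of Operations Research 33 (2008) 747–756.

[4] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, exposé 5.

[5] L.K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, Annals of Statistics 20 (1992) 608–613.

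[6] A.R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Transactions on Information Theory 39 (1993) 930–945.

[7] T. Zhang, Approximation bounds for some sparse kernel regression algorithms, Neural Computation 14 (2002) 3013–3042.

[8] T. Zhang, Sequential greedy approximation for certain convex optimization problems, IEEE Transactions on Information Theory 49 (2003) 682–691.

[9] C.W. Combettes, S. Pokutta, Revisiting the approximate Carathéodory problem via the Frank-Wolfe algorithm, arXiv:1911.04415.

[10] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM Journal on Optimization 20 (2010) 2807–2832.

[11] R. Tinarrage, Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement, arXiv:2606.25854, 2026.

[12] I.G. Rosenberg, 0–1 optimization and non-linear programming, RAIRO Recherche Opérationnelle 6 (1972) 95–97.

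[13] M. Raghavachari, On connections between zero-one integer programming and concave programming under linear constraints, Operations Research 17 (1969) 680–684.

[14] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, Journal of Computer and System Sciences 37 (1988) 130–143.
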